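# UNIVERSALITY AND DOUBLY EXPONENTIAL NUMBERS IN THE FACE STRUCTURE OF BASE POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract** For a submodular function $f$ on the subsets of an $n$-element set $E$, Fujishige described the faces of the base polyhedron $B(f)$ by a collection $\mathbf D(f)$ of sublattices of $2^E$. We study how much arithmetic this collection can encode. The submodular functions with a prescribed collection, taken modulo modular functions, form the relative interior of a pointed rational polyhedral cone. We show that, up to linear isomorphism, every pointed rational polyhedral cone arises in this way. The cone over a polytope given by $L$ bits arises with $n=O(\log L)$. Moreover, for each $n\ge10$ we construct a base polytope on $n$ elements such that every integral base polytope with an isomorphic face lattice has width at least $2^{2^{n-7}}$ in some coordinate. Width $2^{2^n}$ always suffices, so the number of bits needed in the worst case is $\Theta(2^n)$. The same worst-case bounds hold for integral generators of the extreme rays of the cone of submodular functions.

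## 1. Introduction

Throughout, $E$ is a set of $n$ elements and $f:2^E\to R$ is a submodular function with $f(\emptyset)=0$. Writing $x(X)=\sum_{e\in X}x(e)$, its base polyhedron is the polytope

(1.1) $\quad B(f)=\{x\in R^E \mid x(X)\le f(X)\ (X\subseteq E),\ x(E)=f(E)\}.$

For $x\in B(f)$ the sets $X$ with $x(X)=f(X)$ form a sublattice $\mathcal D(x)$ of $2^E$. Fujishige [5] showed that

(1.2) $\quad \mathbf D(f)=\{\mathcal D(x)\mid x\in B(f)\}$

is anti-isomorphic with the poset of nonempty faces, and he characterized its members. Dimensions and incidences of faces can be read from $\mathbf D(f)$ alone, but the characterization consults the values of $f$.

One might hope that these values play only a small part. Perhaps the functions with a given collection (1.2) form a cone of some special kind, or always include one with short integer values. We construct examples against both possibilities.

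1. Every rational polytope occurs, up to affine isomorphism, as a cross section of the closed cone of realizations of some collection $\mathbf D(f)$. The size of $E$ is logarithmic in the description of the polytope (Theorem 3.2). Thus the faces of the cones of submodular functions have no linear property beyond being rational.
2. For $n\ge 10$, even the abstract face lattice of $B(f)$ can force every integral base polytope having that lattice to have width at least $2^{2^{n-7}}$ in some coordinate (Theorem 3.7). Only the constant $7$ can be improved (Corollary 3.8).

The problem of describing the extreme submodular functions goes back to Edmonds [2]. Nguyen [12] showed that rank functions of connected matroids are extreme, and Loho, Padrol and Poullot [9] constructed many further extreme rays. The correspondence between faces of the submodular cone and normal fans of base polytopes is given by Morton et al. [11] (cf. McMullen [10]).

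The work closest to our second result is that of Haiman and Yao [6], who bounded the integers in an extreme function from above by a determinant estimate. We know of no earlier doubly exponential lower bound. Our first result is a counterpart of the universality theorems for realization spaces of general polytopes [13], for state spaces of orthomodular lattices [14], and for transportation polytopes [1].

Section 2 collects preliminaries, Section 3 contains the two constructions, and Section 4 discusses consequences and limitations.

## 2. Definitions and Preliminaries

We write $X+e$ and $X-e$ for adding and removing an element, and $[\,\cdot\,]$ for the truth value, $0$ or $1$, of a statement. A set function is *affine* if it has the form $\alpha(X)=\alpha_0+\sum_{e\in X}\alpha_e$.

### Squares and Slacks

For a set function $g$ put $\partial_e g(Z)=g(Z+e)-g(Z)$ for $e\notin Z$, and

(2.1) $\quad \Delta g(X,Y)=g(X)+g(Y)-g(X\cup Y)-g(X\cap Y).$

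Two distinct sets $Z+i$ and $Z+j$ with $i,j\notin Z$ are *adjacent*. We call such a pair a *square* and denote it also by $(i,j\,|\,Z)$. Its *level* is $|Z|+1$, and its *slack* is

$$\Delta g(i,j\,|\,Z)=\partial_i g(Z)-\partial_i g(Z+j).$$

A square is *tight* if its slack is zero. If $X-Y=\{i_1,\dots,i_p\}$ and $Y-X=\{j_1,\dots,j_q\}$, in any order, then telescoping gives

(2.2) $\quad \Delta g(X,Y)=\displaystyle\sum_{r,s}\Delta g\big(i_r,j_s\,\big|\,(X\cap Y)\cup\{i_1,\dots,i_{r-1},j_1,\dots,j_{s-1}\}\big).$

Hence $g$ is submodular if and only if all slacks are nonnegative.

### Realization Cones

The submodular functions on $2^E$, modulo modular functions, form a pointed rational cone, the *submodular cone*. Let $\mathcal R(f)$ be its smallest face containing $f$. This face consists of the submodular $g$ for which every tight square of $f$ is tight. Its relative interior consists of those $g$ with exactly the same tight squares as $f$. We call $\mathcal R(f)$ the *realization cone*; it is also known as the deformation cone of $B(f)$.

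The *width* of $f$ is

(2.3) $\quad \|f\|=\max_{e\in E}\,\{f(\{e\})+f(E-e)-f(E)\}.$

It is the largest range of a coordinate on $B(f)$, and it does not change when a modular function is added. The polytope $B(f)$ is integral exactly when $f$ is integer-valued [2].

### Preliminary Results

**Theorem 2.1** [5, Sections 2 and 3].

(i) Let $\mathcal D_1$ be a sublattice of $2^E$ containing $\emptyset$ and $E$. Some $x\in B(f)$ has $\mathcal D_1\subseteq\mathcal D(x)$ if and only if $f$ is modular on $\mathcal D_1$.

(ii) $B(f)$ is the product of the base polytopes of the connected components of $f$. A component with $p$ elements contributes dimension $p-1$.

(iii) Suppose $f$ is connected, that is, $\Delta f(X,E-X)>0$ for $\emptyset\ne X\ne E$. Then the facets of $B(f)$ are the faces $F_X=\{x\in B(f)\mid x(X)=f(X)\}$, $\emptyset\neq X\ne E$, for which the reduction of $f$ to $X$ and the contraction of $f$ by $X$ are both connected.

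We note two consequences of (i). First,

(2.4) $\quad F_X\cap F_Y\ne\emptyset$ if and only if $\Delta f(X,Y)=0$.

Second, take a maximal chain through $Z$, $Z+i$ and $Z+i+j$, and delete $Z+i$. The face on which the remaining sets are tight is a segment of length $\sqrt2\,\Delta f(i,j\,|\,Z)$. So every positive slack, multiplied by $\sqrt2$, is the length of an edge.

The next lemma is known in the language of normal fans [11].

**Lemma 2.2.** For submodular $f$ and $g$, we have $\mathbf D(g)=\mathbf D(f)$ if and only if $g$ lies in the relative interior of $\mathcal R(f)$.

Proof: By (2.4), $\mathbf D(f)$ determines the tight squares. Conversely, by (2.2) the tight squares determine the sublattices on which $f$ is modular. By Theorem 2.1(i) the maximal such sublattices are the maximal members of $\mathbf D(f)$, which belong to the vertices. Every base is a convex combination of vertices, so $\mathbf D(f)$ consists of the intersections of nonempty families of these maximal members. Q.E.D.

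**Lemma 2.3.** Let $\mathcal G\subseteq2^E$ be closed under taking subsets and contain all singletons. If every square whose union lies in $\mathcal G$ is tight for $g$, then $g$ agrees on $\mathcal G$ with an affine function having coefficients $\partial_eg(\emptyset)$. The dual statement holds for families closed under taking supersets, with coefficients $\partial_eg(E-e)$.

Proof: For $X\in\mathcal G$ and distinct $i,j\in X$ we have $g(X)=g(X-i)+g(X-j)-g(X-i-j)$. Use induction on $|X|$. For the dual statement, pass to complements. Q.E.D.

The following upper bound is the usual determinant estimate (cf. [6]).

**Lemma 2.4.** Every face of the submodular cone contains in its relative interior an integer-valued function of width at most $2^{2^n}$.

Proof: Normalize functions to vanish on $\emptyset$ and on singletons. This leaves $d=2^n-n-1$ unknowns, and each slack is an integral linear form of Euclidean norm at most $2$. An extreme ray is defined by the vanishing of $d-1$ independent slacks. By Cramer's rule and Hadamard's inequality, it has an integral generator with entries of absolute value at most $2^{d-1}$.

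Given a face, add at most $d$ such generators that lie in it and span it. The sum is in the relative interior and has width at most $d\,2^d\le2^{2^n}$. Q.E.D.

## 3. Realizations of the Face Structure

### Arbitrary Realization Cones

We begin with a standard normal form. Reductions of this kind are used in [1] and [14].

**Lemma 3.1.** Let $P=\{x\mid x\ge0,\ Ax=b\}$ be a nonempty polytope, where the integral data $A,b$ have binary length $L$. Then $P$ is affinely isomorphic with a polytope of the form

(3.1) $\quad \Big\{y\in[0,1]^N\ \Big|\ y_i=0\ (i\in I_0),\ \ \sum_{s=1}^4y_{i(j,s)}=1\ (j=1,\dots,N')\Big\}.$

Here $N,N'\le L^{O(1)}$, and the four indices in each equation are distinct.

Proof: Move terms so that both sides of each equation have nonnegative coefficients and constants. By Cramer's rule there is an integer $r\le L^{O(1)}$ such that all coordinates and all these sides are at most $2^r$ on $P$. Scale the variables and the constants by $2^{-r}$.

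Introduce a variable for $2^{-r}$, fixed by requiring that $r$ doublings give $1$. Evaluate each side by doublings and additions, following the binary expansions of its coefficients. We obtain $L^{O(1)}$ equations of the forms $y=0$, $y=1$, $y=y'$ and $y+y'=y''$, each in distinct variables; a doubling uses a copy. Every new variable is an affine function of $x$ with values in $[0,1]$ on $P$.

Replace $y+y'=y''$ by $y+y'+z=1$ and $y''+z=1$, where $z$ is new. Treat $y=y'$ in the same way. Finally, fill up short equations with variables fixed at zero. Q.E.D.

**Theorem 3.2.** For $P$ as in Lemma 3.1 there is an integer-valued submodular function $f$ on $O(\log L)$ elements such that $\mathcal R(f)$ is linearly isomorphic with the cone $\{(\tau,\tau x)\mid\tau\ge0,\ x\in P\}$. The relative interior of this cone corresponds to the functions $g$ with $\mathbf D(g)=\mathbf D(f)$.

We shall lower a concave function of $|X|$ on selected sets, as in the familiar construction of sparse paving matroids (cf. [7]). Lowering sets of one size lets us copy numbers. Using two consecutive sizes also lets us add them.

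Proof: By Lemma 3.1 it suffices to realize the cone

(3.2) $\quad C=\Big\{(\tau,y)\ \Big|\ 0\le y_i\le\tau\ (1\le i\le N),\ \ y_i=0\ (i\in I_0),\ \ \sum_s y_{i(j,s)}=\tau\ (1\le j\le N')\Big\}.$

*The ground set.* Take the least $m\ge2$ with $2^{m-1}\ge\max(N,N')$. Let $c_1,c_2,\dots$ be the words of even weight in $\{0,1\}^m$; any two differ in at least two bits. Let $U$ and $V$ be disjoint copies of $\{1,\dots,m\}\times\{0,1\}$, and put

$$E=\{1,\dots,8\}\cup U\cup V,\qquad k=2m+5.$$

Thus $n=4m+8=O(\log L)$. For a word $p$ let $U(p)=\{(l,p_l)\mid1\le l\le m\}\subseteq U$, and define $V(p)$ likewise. Put

$$T_0=\{1,2,3,4\},\quad T_1=\{2,3,4,5\},\quad T_2=\{1,3,4,5\},$$
$$T_3=\{1,2,4,6\},\quad T_4=\{1,2,3,6\}.$$

Here $T_0$ is adjacent to the other four sets, and the only further adjacent pairs are $T_1,T_2$ and $T_3,T_4$. For $\varepsilon\in\{0,1\}$ define the $k$-set

(3.3) $\quad \langle s,\varepsilon,p,q\rangle=T_s\cup\{7+\varepsilon\}\cup U(p)\cup V(q).$

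Two such sets are adjacent exactly when they differ in just one of the four entries, and differ there by one bit or by a pair of adjacent sets $T_s$.

*The marked sets.* For $(\tau,y)\in C$ we define a function $u$ on $2^E$. It is zero except on three kinds of *marked* sets.

First, the *wire* of the variable $y_i$ consists of

- (a) $\langle0,1,c_i,q\rangle$ for all $q$;
- (b) $\langle s,1,c_i,c_j\rangle$ for all $j,s$ with $i(j,s)=i$;
- (c) $\langle s,0,p,c_j\rangle$ for all $p$ and all $j,s$ with $i(j,s)=i$.

Give a set of type (a) the parity of the weight of $q$, and a set of type (c) that of $p$. Declare the sets of type (b) odd. Each wire is connected under adjacency, and adjacent sets in it have opposite parities. Put $u=y_i$ on its odd sets and $u=\tau-y_i$ on its even sets.

Since the indices in each equation are distinct, the only adjacent pairs in different wires are

(3.4) $\quad \langle1,0,p,c_j\rangle,\ \langle2,0,p,c_j\rangle\qquad$ and $\qquad\langle3,0,p,c_j\rangle,\ \langle4,0,p,c_j\rangle.$

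Second, for even $p$ mark the unions $Y_{pj}$ and $Y'_{pj}$ of the two pairs in (3.4), and put

(3.5) $\quad u(Y_{pj})=\tau-y_{i(j,1)}-y_{i(j,2)},\qquad u(Y'_{pj})=\tau-y_{i(j,3)}-y_{i(j,4)}.$

Third, mark the $k$-sets $Z_1,\dots,Z_5$ whose complements are

(3.6) $\quad V\cup\{1,2,3\},\quad V\cup\{1,2,4\},\quad V\cup\{3,4,5\},\quad V\cup\{6,7,8\},\quad U\cup\{6,7,8\}.$

Mark also the $(k+1)$-set $Z_0=Z_1\cup Z_2$, and put $u(Z_r)=\tau$ for $0\le r\le5$.

Each $Z_r$ contains all of $U$ or all of $V$. As $m\ge2$, it is adjacent to no marked set of the first two kinds. Among the $Z_r$, only $Z_1$ and $Z_2$ are adjacent. The only adjacent marked $(k+1)$-sets are the pairs $Y_{pj},Y'_{pj}$, and their intersection $\langle0,0,p,c_j\rangle$ is unmarked.

The union of two adjacent sets of one wire is also unmarked. It meets $V$, so it is not $Z_0$. If it has five elements in $\{1,\dots,6\}$, then it comes from types (a) and (b) and contains $8$, whereas the sets in (3.5) do not.

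*Submodularity.* Define

(3.7) $\quad f_{\tau,y}(X)=\tau\min\{2|X|,\,2k+1\}-u(X).$

The slack of a square $X,X'$ is zero except at the following levels.

| level | slack |
|---|---|
| $k-1$ | $u(X\cup X')$ |
| $k$ | $\tau-u(X)-u(X')+u(X\cup X')$ |
| $k+1$ | $\tau-u(X)-u(X')+u(X\cap X')$ |
| $k+2$ | $u(X\cap X')$ |

We have $0\le u\le\tau$, so only squares with both $X$ and $X'$ marked need checking. The slack is zero for a pair within one wire, for a pair (3.4) with $p$ even, for $Y_{pj},Y'_{pj}$, and for $Z_1,Z_2$. For a pair (3.4) with $p$ odd, $u(X)+u(X')$ is a sum of two variables of one equation, and hence at most $\tau$. Therefore $f_{\tau,y}$ is submodular.

The map $(\tau,y)\mapsto f_{\tau,y}$ is linear. It is injective modulo modular functions, because $y_i$ and $\tau-y_i$ occur as slacks. Let $f$ be the image of an integral point in the relative interior of $C$. A square is tight for $f$ exactly when it is tight for all $f_{\tau,y}$. Hence the image of $C$ lies in $\mathcal R(f)$.

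*There are no other realizations.* Let $g\in\mathcal R(f)$. By Lemma 2.3, $g$ equals an affine function $\alpha$ on sets of size at most $k-1$, and an affine function $\beta$ on sets of size at least $k+2$. Put $d=\alpha-\beta$. Define $u'=\alpha-g$ on $k$-sets and $u'=\beta-g$ on $(k+1)$-sets.

The slacks of $g$ are given by the table with $u'$ in place of $u$, and with $\tau$ replaced by $d(X\cup X')$ at level $k$ and by $-d(X\cap X')$ at level $k+1$. Levels $k-1$ and $k+2$ show that $u'\ge0$. They also show that $u'$ vanishes on every set where $u$ vanishes throughout $C$.

Let $1\le r\le5$ and $e\notin Z_r$, with $Z_r+e\ne Z_0$. Then $Z_r+e$ and all its $k$-subsets other than $Z_r$ are unmarked. Each of these subsets forms a tight square with $Z_r$, so

(3.8) $\quad d(Z_r+e)=u'(Z_r).$

It follows that the coefficients of $d$ are constant on each of

$$V\cup\{1,2\},\qquad V\cup\{3,4,5\},\qquad V\cup\{6,7,8\},\qquad U\cup\{6,7,8\},$$

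and hence on $E$. Let $\tau$ now denote the value of $d$ on $(k+1)$-sets.

By (3.8), $u'(Z_1)=u'(Z_2)=\tau$, and the tight square $Z_1,Z_2$ gives $u'(Z_0)=\tau$. For $e\in U$ the set $Z_0-e$ is unmarked. Any square formed by $Z_0$ and another superset of $Z_0-e$ is therefore tight, and gives $-d(Z_0-e)=\tau$. Consequently $d(X)=\tau(2|X|-2k-1)$. Up to a modular function, $g$ thus has the form (3.7) with $u'$ in place of $u$.

For adjacent sets in a wire, tightness gives $u'(X)+u'(X')=\tau$. So there are numbers $y_i$ such that $u'$ equals $y_i$ on the odd sets of the $i$th wire and $\tau-y_i$ on its even sets. The properties of $u'$ noted above give $0\le y_i\le\tau$, and $y_i=0$ for $i\in I_0$.

The tight squares (3.4) with $p$ even give (3.5) for $u'$. Finally, the tight square $Y_{pj},Y'_{pj}$ gives $\sum_sy_{i(j,s)}=\tau$. Thus $(\tau,y)\in C$, and $g=f_{\tau,y}$ up to a modular function.

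The last assertion of the theorem is Lemma 2.2. Q.E.D.

The order $\log L$ is best possible. Indeed $\dim\mathcal R(f)<2^n$, while $L$ bits describe a simplex of dimension $\Omega(L)$.

Every nonzero pointed rational polyhedral cone is linearly isomorphic with the cone over a polytope as in Lemma 3.1. Hence we have

**Corollary 3.3.** Up to linear isomorphism, the faces of the submodular cones, over all finite ground sets, are exactly the pointed rational polyhedral cones.

### Face Lattices That Force Large Numbers

Theorem 3.2 already produces very large numbers, but its construction uses few of the subsets of $E$. To match Lemma 2.4 we need a number of doublings proportional to $2^n$. We arrange them along a Gray code.

Let $n\ge10$, $m=n-6$ and $\ell=2^{m-1}=2^{n-7}$. From now on $E=A\cup H$, where $A=\{1,\dots,m\}$ and $H$ is a disjoint set of six elements. Two elements $a_0,a_1$ of $H$ are distinguished, and $a_t$ means $a_{t\bmod2}$.

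Consider two matchings in the Hasse diagram of $2^A$. The matching $M_0$ pairs $K$ with $K\triangle\{1\}$. The matching $M_1$ pairs $K\notin\{\emptyset,\{m\}\}$ with $K\triangle\{\min K+1\}$.

Start at $K_0=\emptyset$, and let $K_{t+1}$ be the partner of $K_t$ in $M_{t\bmod2}$. This is the reflected Gray code [8]. The sets $K_0,\dots,K_{\ell-1}$ are the distinct subsets of $\{1,\dots,m-1\}$, and $K_\ell=\{m-1,m\}$. We call $K_1,\dots,K_\ell$ the *nodes*, and for $1\le t<\ell$ we call $\{K_t,K_{t+1}\}$ the $t$th *link*. Neither $\emptyset$ nor $A$ is a node.

The next lemma is an instance of the fact that matchings defined by decision trees are acyclic (Forman [3]).

**Lemma 3.4.** For $r=0,1$ there is an integer-valued function $h_r$ on $2^A$ with the following property. The difference $h_r(K+j)-h_r(K)$ is zero if $\{K,K+j\}$ is a link with index $t\equiv r\pmod2$, and is positive otherwise.

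Proof: Put $\eta_0(K)=|K-\{1\}|$. Put $\eta_1(\emptyset)=0$ and, for $K\ne\emptyset$,

$$\eta_1(K)=\sum\{2^{m-i}\mid i\in K,\ i\ne\min K+1\}.$$

Then $\eta_r$ is constant on each pair of $M_r$ and increases along every other pair $K\subset K+j$. This is clear for $r=0$, and for $r=1$ when $j>\min K$. In the remaining case $\eta_1(K+j)\ge2^{m-j}>\eta_1(K)$.

Let $h_r(K)=2\eta_r(K)+1$ if $K$ is the larger set of a pair of $M_r$ that is not a link. Let $h_r(K)=2\eta_r(K)$ otherwise. Q.E.D.

For $1\le t\le\ell$ and $S\subseteq H$ put

(3.9) $\quad \theta_t=5-2\,[1\in K_t]-[\min K_t+1\in K_t],\qquad w_t(S)=|S|+[a_t\in S].$

Then $2\le\theta_t\le5$, and on every link the larger set has the strictly smaller value of $\theta$. For $K\subseteq A$ define a submodular function on $2^H$ by

(3.10) $\quad \varphi_K(S)=\begin{cases}2^t\min\{\theta_t,\,w_t(S)\}&\text{if }K=K_t\text{ is a node},\\ -|S|^2&\text{otherwise.}\end{cases}$

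Put $h^{a_r}=h_r$ for $r=0,1$, and $h^e(K)=|K|$ for the other $e\in H$. Finally define

(3.11) $\quad f(K\cup S)=\varphi_K(S)-\lambda\displaystyle\sum_{e\in S}h^e(K)-\mu|K|^2\qquad(K\subseteq A,\ S\subseteq H).$

Here $\lambda$ is an integer exceeding $4\max_{K,S}|\varphi_K(S)|$, and $\mu$ is an integer sufficiently large in terms of $\lambda$ and $n$.

**Lemma 3.5.** The function (3.11) is submodular. Each of its tight squares has one of the following forms:

(i) $(e,e'\,|\,K\cup S)$, where $e,e'\in H$ and $K$ is a node;

(ii) $(a_t,j\,|\,K\cup S)$, where $\{K,K+j\}$ is the $t$th link.

The squares (ii) with $S=\emptyset$ or $S=H-a_t$ are tight.

Proof: If both elements of a square lie in $A$, its slack is $2\mu$ plus a number independent of $\mu$, and so is positive. If both lie in $H$, its slack is that of $\varphi_K$. This is nonnegative, and is positive unless $K$ is a node.

For $e\in H$ and $j\in A$ the slack of $(e,j\,|\,K\cup S)$ is

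(3.12) $\quad \partial_e\varphi_K(S)-\partial_e\varphi_{K+j}(S)+\lambda\big(h^e(K+j)-h^e(K)\big).$

By Lemma 3.4 this is positive except possibly in case (ii), where the last term vanishes.

In case (ii) let $v\in\{t,t+1\}$. The element $a_t$ has weight $2$ under $w_t$ and weight $1$ under $w_{t+1}$. For $S\subseteq H-a_t$ we have $w_t(S)=|S|$ and $|S|\le w_{t+1}(S)\le|S|+1$. So for both values of $v$ the number $\partial_{a_t}\varphi_{K_v}(S)$ lies between $0$ and $2^{t+1}$, and

(3.13) $\quad \partial_{a_t}\varphi_{K_v}(S)=\begin{cases}2^{t+1}&\text{if }|S|\le\theta_v-2,\\0&\text{if }|S|\ge\theta_v.\end{cases}$

The node $K+j$ has the smaller threshold. Hence $\partial_{a_t}\varphi_{K+j}(S)>0$ implies $\partial_{a_t}\varphi_K(S)=2^{t+1}$, and (3.12) is nonnegative. Since $2\le\theta_v\le5$, (3.13) also shows that (3.12) vanishes for $|S|=0$ and for $|S|=5$. Q.E.D.

We next show that the abstract face lattice determines the labels of the facets. The *reflection* of a submodular function $g$ on $2^{E'}$ is $X\mapsto g(E'-X)-g(E')$. Its base polytope is $-B(g)$.

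**Lemma 3.6.** Let $f$ be given by (3.11). Let $g$ be submodular on the subsets of any finite set $E'$, and suppose $B(g)$ and $B(f)$ have isomorphic face lattices. After deleting one-element components, renaming elements, and possibly reflecting, $g$ is a function on $2^E$ with the same tight squares as $f$.

Proof: By Lemma 3.5, no tight square of $f$ has intersection $\emptyset$ or union $E$. By (2.2),

(3.14) $\quad \Delta f(X,Y)>0$ for incomparable $X,Y$ with $X\cap Y=\emptyset$ or $X\cup Y=E$.

Thus $f$ and all its reductions and contractions are connected. By Theorem 2.1, $B(f)$ has dimension $n-1$ and has $2^n-2$ facets, one for each nonempty proper subset.

Let the components of $g$ have sizes $d_i+1$. Then $\sum d_i=n-1$, and $B(g)$ has at most $2\sum(2^{d_i}-1)$ facets. This is less than $2^n-2$ if two of the $d_i$ are positive. So, after deleting one-element components, $|E'|=n$ and the facets of $B(g)$ correspond bijectively to the nonempty proper subsets of $E'$.

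Let $\Gamma(f)$ be the graph on the nonempty proper subsets in which distinct $X,Y$ are joined when $\Delta f(X,Y)=0$. Define $\Gamma(g)$ likewise. By (2.4), the isomorphism of face lattices induces a graph isomorphism $\psi:\Gamma(g)\to\Gamma(f)$.

Comparable sets are joined in both graphs. Call a set *outer* if it has size $1$ or $n-1$. An outer set is comparable with $2^{n-1}-2$ other vertices, and any other set with at most $2^{n-2}$.

We claim that each $X$ has at most $192$ incomparable neighbors $Y$ in $\Gamma(f)$. Suppose $X\cap A\ne Y\cap A$, and by symmetry let $j\in(X-Y)\cap A$. Put $K=X\cap Y\cap A$. By (2.2), the square $(e,j\,|\,X\cap Y)$ is tight for every $e\in Y-X$. By Lemma 3.5, $Y-X\subseteq H$, and $\{K,K+j\}$ is a link whose parity is determined by $e$. Since $K$ lies on at most one link of each parity, $j$ is unique. Thus $X\cap A$ and $Y\cap A$ are equal or form a link. This leaves at most $3\cdot2^6=192$ choices of $Y$.

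As $2^{n-2}+192<2^{n-1}-2$ for $n\ge10$, the map $\psi$ takes the $2n$ outer sets onto the $2n$ outer sets. By (3.14), an outer set is joined in $\Gamma(f)$ only to sets comparable with it. So the outer sets induce in $\Gamma(f)$ the complete bipartite graph $K_{n,n}$ minus a perfect matching. In $\Gamma(g)$ the comparabilities already supply such a graph on the outer sets, so there are no further edges among them.

This bipartite graph is connected. After possibly reflecting $g$, we may therefore assume that $\psi$ takes singletons to singletons. Rename the elements so that $\psi(\{e\})=\{e\}$. The missing matching then forces $\psi(E-e)=E-e$.

For any other $X$, the set $\psi(X)$ is joined to $\{e\}$ for all $e\in X$, and to $E-e$ for all $e\notin X$. Hence $\psi(X)=X$. Consequently $\Gamma(g)=\Gamma(f)$, and the tight squares agree. Q.E.D.

**Theorem 3.7.** Let $n\ge10$, and let $f$ be the integer-valued function (3.11). Suppose $g$ is a submodular function on the subsets of any finite set, and the face lattice of $B(g)$ is isomorphic with that of $B(f)$. Then

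(i) $B(g)$ has two edges whose lengths have ratio at least $2^{2^{n-7}}/5$;

(ii) if $g$ is integer-valued, then $\|g\|\ge2^{2^{n-7}}$.

Proof: The operations in Lemma 3.6 preserve edge lengths, width and integrality. So we may assume that $g$ has the same tight squares as $f$. For $e\in H$ put

(3.15) $\quad \rho_g(e,t)=\partial_eg(K_t)-\partial_eg\big(K_t\cup(H-e)\big).$

This is a sum of five slacks, and it is at most $\|g\|$ by submodularity. The two tight squares on the $t$th link, given by Lemma 3.5, yield

(3.16) $\quad \rho_g(a_t,t+1)=\rho_g(a_t,t)\qquad(1\le t<\ell).$

Now fix $t$ and consider the function $S\mapsto g(K_t\cup S)$ on $2^H$. By (3.10), every square whose union has $w_t$-weight at most $\theta_t$ is tight. So is every square whose intersection has weight at least $\theta_t$. Singletons have weight at most $2\le\theta_t$, and their complements in $H$ have weight at least $5\ge\theta_t$.

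By Lemma 2.3 the function therefore equals an affine function $\alpha$ where $w_t\le\theta_t$, and an affine function $\beta$ where $w_t\ge\theta_t$. The coefficient of $e$ in $\alpha-\beta$ is $\rho_g(e,t)$.

The function $\alpha-\beta$ vanishes on all sets of weight $\theta_t$. These are the $\theta_t$-subsets of $H-a_t$, and the sets obtained by adding $a_t$ to a $(\theta_t-2)$-subset of $H-a_t$. At least one of $\theta_t$ and $\theta_t-2$ lies between $1$ and $4$. So exchanges of one element for another show that the five elements of $H-a_t$ have equal coefficients. Exchanging $a_t$ for two of them gives

(3.17) $\quad \rho_g(a_t,t)=2\rho_g(a_{t-1},t)\qquad(1\le t\le\ell).$

From (3.16) and (3.17),

(3.18) $\quad \rho_g(a_\ell,\ell)=2^\ell\rho_g(a_0,1).$

We have $\rho_f(a_0,1)=2$. Since $g$ and $f$ have the same tight squares, $\rho_g(a_0,1)>0$. If $g$ is integer-valued, this number is at least $1$, and (ii) follows.

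For (i), one of the slacks making up $\rho_g(a_0,1)$ is positive and at most $\rho_g(a_0,1)$. One of those making up $\rho_g(a_\ell,\ell)$ is at least $2^\ell\rho_g(a_0,1)/5$. Both, multiplied by $\sqrt2$, are edge lengths. Q.E.D.

**Corollary 3.8.** Let $W(n)$ be the least number such that the face lattice of every base polytope on $n$ elements is that of some $B(g)$ with $g$ integer-valued and $\|g\|\le W(n)$. Let $W^*(n)$ be the least number such that every extreme ray of the submodular cone on $n$ elements has an integer-valued generator of width at most $W^*(n)$. For $n\ge10$,

(3.19) $\quad 2^{2^{n-7}}\le W(n)\le2^{2^n},\qquad 2^{2^{n-7}}\le W^*(n)\le2^{2^n}.$

Proof: The upper bounds follow from Lemmas 2.2 and 2.4. The lower bound for $W(n)$ is Theorem 3.7.

The derivation of (3.18) used only that the tight squares of $f$ are tight for $g$. So (3.18) holds on all of $\mathcal R(f)$. Since $\rho_f(a_0,1)>0$, some extreme ray of $\mathcal R(f)$ has $\rho_g(a_0,1)>0$ for its generators $g$. This ray is extreme in the submodular cone, and by (3.18) each of its integer-valued generators has width at least $2^\ell$. Q.E.D.

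## 4. Remarks on Algorithmic Aspects and Related Topics

The procedures in [5, Section 4] use polynomially many evaluations of $f$ and arithmetic operations. For objective functions, Frank and Tardos [4] showed how to pass to equivalent data of polynomial length. Theorem 3.7 excludes any such rounding of $f$ itself that preserves the face lattice. By (2.3), an integer-valued replacement for (3.11) must have a single value with at least $2^{n-7}-2$ bits. Adding a modular function makes our examples nondecreasing, so the same holds for polymatroids.

The example also limits the stability of deductions about modular pairs. Let $\mathcal S$ consist of the tight squares of (3.11), together with five squares whose slacks sum to $\rho_g(a_0,1)$. By (3.10), $\rho_f(a_\ell,\ell)$ has a summand $\sigma$ of slack $2^\ell$. By (3.18), every submodular function that is tight on $\mathcal S$ is tight on $\sigma$. Yet for $f$ the total slack on $\mathcal S$ is only $2$. Any valid inequality bounding the slack of $\sigma$ by a multiple of the total slack on $\mathcal S$ thus needs a multiplier of at least $2^{\ell-1}$.

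Theorem 3.2 concerns realizations of the labelled collection $\mathbf D(f)$. Theorem 3.7 concerns the unlabelled face lattice, but only its realizations by base polytopes, not by arbitrary polytopes. By (3.19), $2^{-n}\log_2W(n)$ lies between $2^{-7}$ and $1$ for $n\ge10$. We do not know whether it converges, or whether simple base polytopes can force numbers of the same order.
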